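# Learning To Learn From Shuffled Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning-to-learn (LTL) the data come grouped by task. We ask how much this grouping is worth when the goal is to learn the bias of Ridge Regression. Each task supplies $n$ points, which are cut into episodes of length $m$. The episodes of all tasks are shuffled and their origin is erased, so that $m=1$ is training on pooled data and $m=n$ is ordinary LTL. We determine the minimax excess transfer risk for every $m$, up to universal constants, as the number of tasks grows. The result covers arbitrary bounded inputs in any dimension. The risk due to task variability falls like $1/m^2$ until $m$ is about $\log n$, and then like $1/(m\log(n/m))$, down to a level set by the regularizer. For short episodes we find the exact leading constant. Pooled Least Squares turns out to be essentially the best method that ignores the grouping, yet in the worst case it needs of order $n$ times more tasks than a method that uses it.

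## 1 Introduction

Learning-to-learn (LTL) uses datasets from past tasks to select an algorithm for future ones. Denevi, Ciliberto, Stamos and Pontil [1] studied the case in which this algorithm is Ridge Regression around a vector $h\in\mathbb R^d$. Their meta-algorithm divides each dataset into $r$ training points and $n-r$ test points. When the tasks have a common mean, both their bound and their experiments recommend $r=0$.

With $r=0$ the objective is the Least Squares (LS) error on the pooled data, which does not depend on which points belong to which task. This raises a question. *Does it help to know which points came from the same task, and how many points must be kept together?* The question also arises when long records are cut into short sequences, or when the sessions of a user are stored without an identifier.

We answer it for a meta-learner that sees shuffled episodes of $m$ points. Suppose for the moment that the noise and the regression vectors have unit variance, and let $\lambda\in[1/n,1]$ be the regularization parameter. Our first contribution is to show that, as the number $T$ of tasks grows, the minimax excess transfer risk is of order

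$$\frac dT\left(\lambda+\frac1{m\min\{m,\log(e+n/m)\}}\right).$$

For $\lambda=1/n$, which is the Bayes choice here, the grouping is therefore worth a factor of order $n$. Our second contribution is the exact constant for short episodes: for suitable $\lambda$ and large $n$ the risk is $d/(8m^2T)$ to leading order. Keeping the points in pairs already divides the number of tasks needed by four.

The upper bounds come from a meta-algorithm that uses Stochastic Gradient Descent (SGD) inside each episode to weight the tasks by a polynomial of their input covariance. The lower bounds hold for all meta-algorithms and rest on computing the Fisher information that survives shuffling.

**Paper organization.** Sec. 2 states the problem, Sec. 3 describes the meta-algorithm and Sec. 4 gives the main results. Sec. 5 discusses their limitations. Complete proofs are in the appendix.

**Previous work.** Bai et al. [2] confirm that $r=0$ is the best split for isotropic Gaussian inputs and noiseless labels in the proportional limit. They show that not splitting gains a constant factor. Konobeev et al. [3] give matching bounds for Gaussian tasks with fixed design. Both papers assume that the grouping is known. The advantages of meta-learning over joint training proved in [4, 5] concern particular objectives with different minimizers. Here pooled LS converges to the optimal bias, and the separation holds against every method that lacks the grouping. In shuffled regression [6] it is the link between an input and its label that is lost. To our knowledge, the problem posed here has not been studied.

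Several of our tools have known origins. Chebyshev polynomials yield logarithmic gains in estimating the unseen [7], and convex duality turns such estimators into lower bounds [8]. Unbiased estimates involving powers of a covariance matrix appear in [9]. That local gradient steps reweight tasks by a polynomial is used in [10].

## 2 Learning-to-Learn Problem

We write $\|v\|_M^2=v^\top Mv$, and $\preceq$ for the order of symmetric matrices. Scalar functions act on symmetric matrices through their eigenvalues. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

### 2.1 Environment and Transfer Risk

An environment $\rho$ draws tasks. A task has an input marginal $p$ and a regression vector $w$. Its dataset is $(X_n,\mathbf y_n)$, where the rows of $X_n$ are $n$ i.i.d. points from $p$ and $\mathbf y_n=X_nw+\boldsymbol\epsilon$. We let $\Sigma=\mathbb E[xx^\top|p]$, which varies from task to task. Fix $\sigma_w,\sigma_\epsilon>0$.

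**Assumption 1** (Common Mean). *The inputs satisfy $\|x\|\le1$ and $\mathbb E\Sigma\succ0$. Given $p$, the inputs, the noise variables and $w$ are independent, the noise is centered with variance at most $\sigma_\epsilon^2$, $\mathbb E[w|p]=\bar w$, and $\mathrm{Cov}(w|p)\preceq\sigma_w^2I$.*

This is the setting of Example 1 in [1], with a weaker invertibility condition. The inner algorithm is

$$w_h=\operatorname*{argmin}_{u}\ \tfrac1n\|X_nu-\mathbf y_n\|^2+\lambda\|u-h\|^2,\qquad 1/n\le\lambda\le1.$$

Its transfer risk is $\mathcal E_n(h)=\frac12\mathbb E(\langle x,w_h\rangle-y)^2$, where $(x,y)$ is a new point of the same task. Put $C=X_n^\top X_n/n+\lambda I$. Then $w_h-w$ is $\lambda C^{-1}(h-\bar w)$ plus a conditionally centered term that does not depend on $h$. Hence, as shown in [1],

$$\mathcal E_n(h)-\mathcal E_n(\bar w)=\tfrac12\|h-\bar w\|^2_{\bar\Sigma_n},\qquad\bar\Sigma_n=\lambda^2\,\mathbb E[C^{-1}\Sigma C^{-1}].$$

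Throughout, we use the notation

$$\delta=\frac1{n\lambda},\qquad N=\frac{n\sigma_w^2}{\sigma_w^2+\sigma_\epsilon^2},\qquad\phi(s)=\frac{\lambda^2s}{(\lambda+s)^2}\le\min\{s,\lambda/4\}.$$

**Proposition 1** (The Meta-Covariance). *We have $\bar\Sigma_n\preceq(1+70\delta)\,\mathbb E\,\phi(\Sigma)$.*

The proof is a leave-one-out argument in the spirit of [11, Lemma 3]. That lemma has the larger function $\lambda s/(\lambda+s)$ in place of $\phi$.

### 2.2 Shuffled Episodes

Let $m$ divide $n$. We draw $T$ tasks and cut each dataset into $n/m$ episodes of $m$ consecutive points. The meta-learner receives the $Tn/m$ episodes in uniformly random order and returns a bias $\hat h_T$. It may be randomized and may know $n,\lambda,\sigma_w,\sigma_\epsilon$. The future task still has $n$ training points, so the target $\mathcal E_n$ is the same for every $m$.

Let $\rho_\theta$ be $\rho$ with its regression vectors translated so that $\bar w=\theta$. We define the *cost* of a meta-algorithm as

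$$\sup_\rho\ \limsup_{T\to\infty}\ \sup_{\|\theta\|\le1}\ \frac{2T}d\,\mathbb E_{\rho_\theta}\big[\mathcal E_n(\hat h_T)-\mathcal E_n(\theta)\big],$$

where $\rho$ ranges over Asm. 1. The inner supremum rules out superefficiency. We denote by $\mathcal C_m$ the infimum of the cost over all meta-algorithms for episodes of length $m$.

## 3 The Polynomial Meta-Algorithm

Pooled LS weights a task by $\Sigma$. This is wasteful when an eigenvalue of $\Sigma$ is large, because many observations of one $w$ are still only one draw around $\bar w$. We would prefer a weight $G(\Sigma)$, where $G$ is steep at zero and bounded on $[0,1]$. A single episode can supply such a weight in expectation.

### 3.1 The Episode Step

Fix $\ell\le m$ and a real polynomial $P$ with $P(0)=1$, written as

$$P(s)=\sum_{j=0}^\ell\beta_j\binom\ell js^j(1-s)^{\ell-j}.$$

Set $G=1-P$ and $\|P\|_*=\sum_j2^j|\beta_j|$. Given $\ell$ points $(X,\mathbf y)$ of one task, run SGD with the formal step size $1-\zeta$:

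$$u_0=0,\qquad u_i=u_{i-1}+(1-\zeta)\,x_i\,(y_i-\langle x_i,u_{i-1}\rangle).$$

The output has the form $u_\ell=\sum_{j=0}^\ell\zeta^jD_j\mathbf y$, with matrices $D_j\in\mathbb R^{d\times\ell}$ depending only on $X$. Define $D_P=\sum_j\beta_jD_j$.

**Proposition 2** (Polynomial Weights). *We have $\mathbb E[D_PX|p]=G(\Sigma)$. Moreover, both $\mathbb E[D_PD_P^\top|p]$ and $\mathbb E[D_PXX^\top D_P^\top|p]$ are $\preceq36\|P\|_*^2\min\{1,\ell\Sigma\}$.*

**Example 1** (Pairs). For $\ell=2$ and $P(s)=1-8s+8s^2$,

$$D_P\mathbf y=4(y_1x_1+y_2x_2)-8\langle x_1,x_2\rangle y_1x_2.$$

A pair of equal unit inputs receives weight zero. Such a pair is likely to come from a task that is already over-represented in that direction.

### 3.2 The Averaging Step

> **Algorithm 1** The Polynomial Meta-Algorithm
>
> **Input** Shuffled episodes, $\ell\le m$, a polynomial $P$
>
> **Cut** each episode into $\lfloor m/\ell\rfloor$ pieces $(X,\mathbf y)$ of $\ell$ points
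>
> **Compute** the averages $\bar A$ of $D_PX$ and $\bar b$ of $D_P\mathbf y$ over all pieces
>
> **Return** $\bar A^{-1}\bar b$, or $0$ if $\bar A$ has a singular value below $1/T$

The choice $\ell=1$, $P(s)=1-s$ is pooled LS. In general, the cost is controlled by an inequality in one real variable.

**Proposition 3** (A Sufficient Condition). *Let $J=(n/m)\lfloor m/\ell\rfloor$ and $\tau=36\|P\|_*^2\,n/(JN)$. Suppose that $t,\Gamma>0$ satisfy*

$$2tG(s)-t^2\big(G(s)^2+\tau\min\{1,\ell s\}\big)\ge\phi(s)/\Gamma\qquad\text{for all }s\in[0,1].\tag{1}$$

*Then the cost of Alg. 1 is at most $(1+70\delta)\sigma_w^2\Gamma$.*

## 4 Statistical Analysis

The following results hold for all $d,n\ge1$, all $\sigma_w,\sigma_\epsilon>0$, all $\lambda\in[1/n,1]$ and all divisors $m$ of $n$.

**Theorem 4** (All Episode Lengths). *We have*

$$\mathcal C_m\asymp\frac{\sigma_\epsilon^2}n+\sigma_w^2\left(\lambda+\frac1{m\min\{m,\log(e+N/m)\}}\right),$$

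*and Alg. 1 attains this order for suitable $\ell$ and $P$.*

**Theorem 5** (Short Episodes). *We always have $\mathcal C_m\ge\sigma_w^2/(4m^2)$. If $\eta=16m^2\lambda+144\,me^{16m}/N<1$, then*

$$\mathcal C_m\le\frac{1+70\delta}{1-\eta}\cdot\frac{\sigma_w^2}{4m^2}.$$

**Theorem 6** (The Two Endpoints). *The cost of pooled LS is at most $(1+70\delta)\,\mathcal C_1$. With the full grouping,*

$$\frac{\lambda\sigma_w^2}4\le\mathcal C_n\le(1+70\delta)\,\sigma_w^2\Big(\frac\lambda4+\frac1N\Big).$$

**Remark 1** (The Choice $r=0$). Thm. 4 gives $\mathcal C_1\asymp\sigma_w^2+\sigma_\epsilon^2/n$. This is the variance term of [1, Prop. 3] at $r=0$, without its condition number. For $\sigma_w=\sigma_\epsilon$ and $\lambda=1/n$ we obtain $\mathcal C_1/\mathcal C_n\asymp n$. No processing of the pooled sample can remove this factor.

**Remark 2** (A Typical Regime). Fix $\sigma_w,\sigma_\epsilon$, take $\lambda=n^{-1/2}$ and let $n\to\infty$. For $m\le(\log n)/17$ we have $\mathcal C_m\sim\sigma_w^2/(4m^2)$ and $\mathcal C_m/\mathcal C_n\sim\sqrt n/m^2$. Episodes of length of order $\sqrt n/\log n$ are necessary and sufficient to match ordinary LTL up to a constant.

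All the lower bounds follow from a converse to Prop. 3. For $g=(g_1,\dots,g_m)$, $g_0=0$ and $K\sim\mathrm{Bin}(m,s)$, define, with $0/0=0$,

$$F(g,s)=2\,\mathbb Eg_K-(\mathbb Eg_K)^2-\frac mn\Big(\mathrm{Var}\,g_K+\frac{\sigma_\epsilon^2}{\sigma_w^2}\,\mathbb E\frac{g_K^2}K\Big).$$

**Proposition 7** (A Necessary Condition). *There is $g\in\mathbb R^m$ such that $F(g,s)\ge\sigma_w^2\phi(s)/\mathcal C_m$ for all $s\in[0,1]$.*

We outline the argument, which is given in full in App. C and App. D. The hard environments consist of tasks that observe one coordinate at different frequencies $s$. Exchanging the episodes of one task with episodes of unrelated tasks leaves the shuffled data unchanged. This symmetry implies that linear statistics carry asymptotically all the Fisher information. Duality then produces the polynomial $s\mapsto\mathbb Eg_K$. It takes values in $[0,2]$ on $[0,1]$, and its slope at zero is at least $\sigma_w^2/(2\mathcal C_m)$. Markov's inequality bounds this slope by $2m^2$, and the variance terms in $F$ bound it by a multiple of $m\log(e+N/m)$.

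## 5 Conclusion and Future Work

We determined what the grouping of points into tasks is worth when learning around a common mean. It can save a factor of order $n$ in the number of tasks, and the first few points kept together give a quadratic gain.

The results are asymptotic in $T$, and we give no threshold beyond which the asymptotics apply. They concern the worst case, and our hard environments have input covariances that differ across tasks, unlike the isotropic model of [2]. The range $\lambda<1/n$ and the exact constant for intermediate $m$ remain open.

# Appendix

App. A collects auxiliary results and App. B proves Props. 1–3. App. C computes the information in shuffled data and proves Prop. 7. App. D proves the three theorems.

## A Auxiliary Results

We use three classical facts.

- *Markov's inequality.* A real polynomial of degree at most $q$, bounded by $B$ in absolute value on $[0,s_0]$, has derivative at most $2Bq^2/s_0$ in absolute value there.
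- *The van Trees inequality* [12]. Consider a smooth location family with Fisher information $I$, and a compactly supported $C^1$ prior density with finite Fisher information $I_0$. Every estimator has Bayes squared error at least $1/(I+I_0)$.
- *Sion's theorem* [13]. Let $f(g,\nu)$ be continuous, concave in $g\in\mathbb R^m$ and convex in $\nu$ on a compact convex set. Then $\sup_g\min_\nu f=\min_\nu\sup_gf$.

**Lemma 8** (Linear Meta-Algorithms). *Let $D\in\mathbb R^{d\times n}$ be a bounded function of $X_n$. Let $\bar A,\bar b$ be the averages of $DX_n$ and $D\mathbf y_n$ over the tasks, and define $\hat h_T$ as in the last line of Alg. 1. Put*

$$\Omega=\sigma_w^2X_nX_n^\top+\sigma_\epsilon^2I,\qquad H=\mathbb E[DX_n],\qquad V=\mathbb E[D\Omega D^\top].$$

*Suppose that $t,\Gamma>0$ are such that, in every environment, $H$ is symmetric and $2tH-t^2V\succeq\mathbb E\phi(\Sigma)/\Gamma$. Then the cost is at most $(1+70\delta)\Gamma$.*

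**Proof.** The hypothesis implies $H\succ0$. Condition on all marginals and inputs. Then $\bar b-\bar A\theta$ is centered with covariance $\preceq\bar V/T$, where $\bar V$ is the average of $D\Omega D^\top$.

On the event $\|\bar A-H\|_{\rm op}\le\lambda_{\min}(H)/2$, and for large $T$, the conditional mean of $T\|\hat h_T-\theta\|^2_{\bar\Sigma_n}$ is at most $\mathrm{tr}(\bar\Sigma_n\bar A^{-1}\bar V\bar A^{-\top})$. This quantity is bounded on the event, does not depend on $\theta$, and converges almost surely to $\mathrm{tr}(\bar\Sigma_nH^{-1}VH^{-1})$. The complementary event has exponentially small probability by Hoeffding's inequality, and on it the conditional mean is $O(T^2)$.

Finally, let $W=tH^{-1/2}VH^{-1/2}$. Prop. 1 and the hypothesis give

$$\mathrm{tr}(\bar\Sigma_nH^{-1}VH^{-1})\le(1+70\delta)\,\Gamma\,\mathrm{tr}(2W-W^2)\le(1+70\delta)\,\Gamma d.\qquad∎$$

**Lemma 9** (Two Polynomials). *Write $s=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$. For $1\le k\le\ell$ let*

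$$R(s)=\cos2\ell\vartheta,\qquad Q_k(s)=(1-s)^{\ell-k}\,\frac{\sin((2k+1)\vartheta)}{(2k+1)\sin\vartheta}.$$

*These are polynomials of degree at most $\ell$, equal to $1$ at zero. They satisfy $\|R\|_*\le e^{8\ell}$, $\|Q_k\|_*\le e^{8k^2/\ell}$ and $1-|Q_k(s)|\ge\frac14\min\{1,k^2s\}$ on $[0,1]$.*

**Proof.** By de Moivre's formula, the coefficients $\beta_j$ of $R$ and $Q_k$ are respectively

$$(-1)^j\frac{\binom{2\ell}{2j}}{\binom\ell j}\qquad\text{and}\qquad\frac{(-1)^j}{2j+1}\frac{\binom{2k}{2j}}{\binom\ell j}.$$

Since $\binom\ell j\ge(\ell/j)^j$ and $(2j)!\ge j!\,j^j$, we have $\binom{2k}{2j}/\binom\ell j\le(4k^2/\ell)^j/j!$. This gives both norm bounds.

Let $q=2k+1$. The fraction in $Q_k$ equals $\frac1q\sum_{|j|\le k}\cos2j\vartheta$. If $\vartheta\ge\pi/q$, its modulus is at most $1/(q\sin(\pi/q))\le1/2$. If $\vartheta\le\pi/q$, it is nonnegative and its distance from $1$ is

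$$\frac2q\sum_{|j|\le k}\sin^2j\vartheta\ge\frac{8k(k+1)}{3\pi^2}\vartheta^2\ge\frac{k^2s}4.\qquad∎$$

## B Proofs of Results in Sec. 2 and Sec. 3

**Proof of Prop. 1.** Condition on $p$ and fix $v\in\mathbb R^d$. Put $\kappa=n\lambda$, $S=X_n^\top X_n$, $x=x_n$ and

$$\psi=(\kappa I+S)^{-1}v,\qquad u=(\kappa I+n\Sigma)^{-1}v,\qquad\xi=\psi-u.$$

Let $U=\|u\|_\Sigma$ and $a=(\mathbb E\langle x,\psi\rangle^2)^{1/2}$. We must show that $\mathbb E\|\psi\|_\Sigma^2\le(1+70\delta)U^2$.

Let $\psi'$ be $\psi$ computed without the point $x$. The resolvent identity gives $\|\psi-\psi'\|\le\delta|\langle x,\psi\rangle|$. For any fixed vector $y$ we have $\mathbb E\|(\Sigma-xx^\top)y\|^2\le\|y\|_\Sigma^2$. By exchangeability and the independence of $x$ and $\psi'$,

$$\big|\mathbb E\langle y,(n\Sigma-S)\psi\rangle\big|=n\big|\mathbb E\langle(\Sigma-xx^\top)y,\psi-\psi'\rangle\big|\le n\delta a\|y\|_\Sigma.\tag2$$

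Since $(\kappa I+S)\xi=(n\Sigma-S)u$, Eq. (2) yields

$$n\,\mathbb E\langle x,\xi\rangle^2\le\mathbb E\langle\xi,(\kappa I+S)\xi\rangle=\mathbb E\langle\psi,(n\Sigma-S)u\rangle\le n\delta aU.$$

Hence $a\le U+\sqrt{\delta aU}$, and so $a\le3U$ because $\delta\le1$. Replacing $\psi$ by $\psi'$ and back,

$$(\mathbb E\|\xi\|_\Sigma^2)^{1/2}\le(\mathbb E\langle x,\psi'-u\rangle^2)^{1/2}+\delta a\le\sqrt{\delta aU}+2\delta a\le8\sqrt\delta\,U.$$

Next, $(\kappa I+n\Sigma)\mathbb E\xi=\mathbb E(n\Sigma-S)\psi$. Apply Eq. (2) with $y=(\kappa I+n\Sigma)^{-1}\Sigma u$, for which $\|y\|_\Sigma\le U/n$. This gives $|\langle u,\Sigma\,\mathbb E\xi\rangle|\le3\delta U^2$. Therefore $\mathbb E\|u+\xi\|_\Sigma^2\le(1+6\delta+64\delta)U^2$. ∎

**Proof of Prop. 2.** Let $z=1-\zeta$ and $\Pi_i=(I-zx_\ell x_\ell^\top)\cdots(I-zx_{i+1}x_{i+1}^\top)$, with $\Pi_\ell=I$. The $i$-th column of $D(\zeta)=\sum_j\zeta^jD_j$ is $z\Pi_ix_i$. Telescoping gives $D(\zeta)X=I-\Pi_0$, whose conditional mean is $I-(I-\Sigma+\zeta\Sigma)^\ell$. Replacing each $\zeta^j$ by $\beta_j$, with $\beta_0=1$, proves the first claim.

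For the second claim we adapt the potential argument of [14] to complex step sizes. Take $|\zeta|=1/2$, so that $|z|\le3/2$ and $2\operatorname{Re}z-|z|^2=3/4$. Fix $v,u\in\mathbb R^d$ and put $v_i=\Pi_i^\top v$ and $\alpha_i=x_i^\top v_i$. Since $v_{i-1}=v_i-z\alpha_ix_i$,

$$\|v_{i-1}-u\|^2-\|v_i-u\|^2\le-\tfrac34|\alpha_i|^2+3|\alpha_i||\langle x_i,u\rangle|\le-\tfrac38|\alpha_i|^2+6\langle x_i,u\rangle^2.$$

Let $\Theta=\|v-u\|^2+\|Xu\|^2$. Summing over $i$ gives $\|v_0-u\|^2+\frac38\sum_i|\alpha_i|^2\le6\Theta$. Consequently

$$\|D(\zeta)^\top v\|^2=|z|^2\sum_i|\alpha_i|^2\le36\Theta,\qquad\|X^\top D(\zeta)^\top v\|^2=\|v-v_0\|^2\le14\Theta.$$

By Cauchy's estimates, $\|D_P^\top v\|^2$ and $\|X^\top D_P^\top v\|^2$ are at most $36\|P\|_*^2\Theta$. Choose for $u$ the projection of $v$ on the eigenspaces of $\Sigma$ with eigenvalue at most $1/\ell$. Then $\mathbb E[\Theta|p]=v^\top\min\{1,\ell\Sigma\}v$. ∎

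**Proof of Prop. 3.** Each task contributes $J$ pieces, whose inputs are i.i.d. given $p$. So Alg. 1 has the form of Lemma 8, where $D$ concatenates the matrices $D_P/J$ and has zero columns for unused points. Prop. 2 gives

$$H=\mathbb E\,G(\Sigma),\qquad V\preceq\sigma_w^2\,\mathbb E\big[G(\Sigma)^2+\tau\min\{1,\ell\Sigma\}\big].$$

By Eq. (1), Lemma 8 applies with $t/\sigma_w^2$ and $\sigma_w^2\Gamma$ in place of $t$ and $\Gamma$. ∎

## C The Information in Shuffled Episodes

In this section $J=n/m$. A *profile* is a nonzero $\pi=(k_1,\dots,k_J)\in\{0,\dots,m\}^J$. A vector of profile $\pi$ is a vector

$$Y\sim\mathcal N(\theta\mathbf 1,\ \sigma_\epsilon^2I+\sigma_w^2\mathbf 1\mathbf 1^\top),\qquad\theta\in\mathbb R,$$

of dimension $|\pi|=\sum_lk_l$, cut into blocks $Y_l$ of lengths $k_l$. Empty blocks are ignored.

**Lemma 10** (Fisher Information After Shuffling). *Consider independent vectors, $T_\pi$ of each profile $\pi$, where $T_\pi/T\to\nu_\pi>0$. Let $I_T$ be the Fisher information about $\theta$ in the multiset of all their blocks. Then*

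$$\frac{I_T}T\to\max_{c\in\mathbb R^m}\sum_\pi\nu_\pi\Big[2\sum_lk_lc_{k_l}-\sigma_w^2\Big(\sum_lk_lc_{k_l}\Big)^2-\sigma_\epsilon^2\sum_lk_lc_{k_l}^2\Big].\tag3$$

**Proof.** Listing the blocks of each length in random order gives a location family whose density is a finite mixture of nondegenerate Gaussians. We may therefore take $\theta=0$. Let $\mathcal F$ be the $\sigma$-field of the multiset. The score of the observation is the conditional expectation, given $\mathcal F$, of the sum over all vectors of

$$\Lambda_\pi(Y)=\frac{\mathbf 1^\top Y}{\sigma_\epsilon^2+|\pi|\sigma_w^2}.$$

*Step 1: the linear part.* Let $S_\pi(Y)=\sum_lc_{k_l}\mathbf 1^\top Y_l$. The bracket in Eq. (3) equals $\mathbb E[2\Lambda_\pi S_\pi-S_\pi^2]$. Take the maximizing $c$. The sum of $S_\pi(Y)$ over all vectors is $\mathcal F$-measurable, and its variance divided by $T$ tends to the maximum.

Put $r_\pi=\Lambda_\pi-S_\pi$, and let $\bar r_\pi$ be its average over the vectors of profile $\pi$. It remains to show that

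$$\Big\|\sum_\pi T_\pi\,\mathbb E[\bar r_\pi|\mathcal F]\Big\|_{L^2}=o(\sqrt T).\tag4$$

By Gaussianity and symmetry, the function $r_{\pi,l}(z)=\mathbb E[r_\pi(Y)|Y_l=z]$ has the form $a_{\pi,l}\mathbf 1^\top z$. The variance of $\mathbf 1^\top Y_l$ depends only on $k_l$. So the first-order conditions for $c$ read

$$\sum_\pi\nu_\pi\sum_{l:\,k_l=k}a_{\pi,l}=0\qquad(k=1,\dots,m).\tag5$$

*Step 2: exchanging blocks.* Call the vectors of profile $(k,0,\dots,0)$ the $k$-th *reservoir*. They are i.i.d., and their density $f_k$ is also the marginal density of every block of length $k$. Let $\bar r_{\pi,l}$ be the average of $r_{\pi,l}$ over the $k_l$-th reservoir. We claim that

$$\Big\|\mathbb E\Big[\bar r_\pi-\sum_l\bar r_{\pi,l}\,\Big|\,\mathcal F\Big]\Big\|_{L^2}=o(T^{-1/2}).\tag6$$

For a reservoir profile the left side is zero. Fix another profile $\pi$. Let $f$ be the density of its vectors and let $f^\otimes(z)=\prod_lf_{k_l}(z_l)$.

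First replace $r_\pi$ by $r(y)=r_\pi(y)1\{\|y\|\le M\}$, which is odd and hence centered. Put $r_l(z)=\mathbb E[r(Y)|Y_l=z]$. Choose a bounded, compactly supported probability density $\chi$ on $\mathbb R^{|\pi|}$, and define the bounded function

$$\Psi(y,z)=\frac{r(y)f(y)\chi(z)-r(z)f(z)\chi(y)}{f(y)f^\otimes(z)}.$$

Let $Y$ be a vector of profile $\pi$, and let $Z=(Z_l)_l$ consist of distinct reservoir vectors of lengths $k_l$. Exchanging $Y_l$ with $Z_l$ for all $l$ preserves the multiset. The product of $\Psi$ and the density of $(Y,Z)$ changes sign under this exchange. Hence $\mathbb E[\Psi(Y,Z)|\mathcal F]=0$. Direct integration also gives

$$\mathbb E[\Psi|Y]=r(Y),\qquad\mathbb E[\Psi|Z_l]=-r_l(Z_l).$$

We now use Hoeffding's projection argument [15]. The bounded function $\Psi-r(Y)+\sum_lr_l(Z_l)$ has zero mean given any one of its independent arguments. Average it over all choices of $(Y,Z)$. Two terms are uncorrelated unless they share at least two vectors, which happens for a fraction $O(T^{-2})$ of the pairs. So the average is $O(1/T)$ in $L^2$. Conditioning on $\mathcal F$ proves Eq. (6) for the truncated function.

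Removing the truncation changes each average in Eq. (6) by a mean of centered i.i.d. variables. Its $L^2$ norm is $O(T^{-1/2})\|r_\pi-r\|_{L^2(f)}$, uniformly in $M$. Letting $T\to\infty$ and then $M\to\infty$ proves Eq. (6).

*Step 3: conclusion.* Let $\bar z_k$ be the average of $\mathbf 1^\top Z$ over the $k$-th reservoir, which is $O(T^{-1/2})$ in $L^2$. Then

$$\sum_\pi T_\pi\sum_l\bar r_{\pi,l}=\sum_k\bar z_k\sum_\pi T_\pi\sum_{l:\,k_l=k}a_{\pi,l}.$$

By Eq. (5) the coefficient of each $\bar z_k$ is $o(T)$. Together with Eq. (6), this proves Eq. (4). ∎

**Proof of Prop. 7.** Let $\nu$ be a finitely supported probability on $(0,1)$. A task draws a coordinate $i$ uniformly from $\{1,\dots,d\}$ and, independently, $s\sim\nu$. Its input is the basis vector $e_i$ with probability $s$, and $0$ otherwise. We take $w\sim\mathcal N(\theta,\sigma_w^2I)$ and noise $\mathcal N(0,\sigma_\epsilon^2)$. Asm. 1 holds, and Jensen's inequality gives

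$$\bar\Sigma_n\succeq\frac1d\Big(\int\phi\,d\nu\Big)I.$$

Reveal to the meta-learner, for every task, its coordinate and the numbers $(k_1,\dots,k_J)$ of nonzero inputs in its episodes. The labels of the nonzero inputs in an episode form a block. Reveal also, for each coordinate, the multiset of its blocks. From this information one can simulate the shuffled episodes without knowing $\theta$, since the positions of the nonzero inputs are uniform and the other labels are pure noise.

Given the coordinates and profiles of the tasks, the $d$ multisets are independent. The $i$-th follows the model of Lemma 10 with parameter $\theta_i$. Almost surely, its profile frequencies converge to

$$\nu_\pi=\frac1d\int\prod_{l=1}^J\mathbb P\big(\mathrm{Bin}(m,s)=k_l\big)\,d\nu(s)>0.$$

Substituting $g_k=\sigma_w^2Jkc_k$ turns the limit in Eq. (3) into $(d\sigma_w^2)^{-1}\max_g\int F(g,s)\,d\nu$.

Put a smooth product prior on $[-d^{-1/2},d^{-1/2}]^d$. Apply the van Trees inequality conditionally to each coordinate, and then Fatou's lemma. This yields

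$$\mathcal C_m\ge\frac{\sigma_w^2\int\phi\,d\nu}{\max_g\int F(g,s)\,d\nu}>0.$$

Thus $\max_g\int(F-\sigma_w^2\phi/\mathcal C_m)\,d\nu\ge0$ for every such $\nu$. By Sion's theorem, for each finite set $E\subset(0,1)$,

$$\sup_g\min_{s\in E}\big(F(g,s)-\sigma_w^2\phi(s)/\mathcal C_m\big)\ge0.$$

For $s\in(0,1)$, $F(\cdot,s)$ is a strictly concave quadratic. So the supremum is attained, and the sets $\{g:F(g,s)\ge\sigma_w^2\phi(s)/\mathcal C_m\}$ are compact. They have the finite intersection property, hence a common point. Continuity extends the inequality to $s=0$ and $s=1$. ∎

## D Proofs of Thms. 4, 5 and 6

### D.1 Lower Bounds

Take $g$ from Prop. 7 and put $P(s)=1-\mathbb Eg_K$. This is a polynomial of degree at most $m$, with $P(0)=1$.

*The regularizer and the noise.* By Cauchy–Schwarz, $\mathbb E[g_K^2/K]\ge(\mathbb Eg_K)^2/(ms)$. Maximizing over the value of $\mathbb Eg_K$ gives $F(g,s)\le(1+\sigma_\epsilon^2/(\sigma_w^2ns))^{-1}$. At $s=\lambda$ we obtain

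$$\mathcal C_m\ge\tfrac14\big(\lambda\sigma_w^2+\sigma_\epsilon^2/n\big).\tag7$$

*The quadratic term.* Since $0\le F\le1-P^2$, we have $|P|\le1$ on $[0,1]$. Divide the inequality $\sigma_w^2\phi/\mathcal C_m\le1-P^2$ by $s$ and let $s\to0$. This gives

$$\mathcal C_m\ge\frac{\sigma_w^2}{2|P'(0)|}.\tag8$$

Markov's inequality gives $|P'(0)|\le2m^2$, so $\mathcal C_m\ge\sigma_w^2/(4m^2)$.

*The logarithmic term.* Let $L=\log(e+N/m)$. We may assume $L\le m$, since otherwise the previous bound suffices. From $F\ge0$ and $\mathbb Eg_K^2\le\mathrm{Var}\,g_K+4$ we get

$$\Big(1+\frac{\sigma_\epsilon^2}{\sigma_w^2}\Big)\mathbb E\frac{g_K^2}K\le\frac nm+4,\qquad\text{hence}\qquad\mathbb E\frac{g_K^2}K\le\frac{5N}m.$$

At $s=j/m$ we have $\mathbb P(K=j)\ge(1-j/m)^{m-j}\ge e^{-j}$. Thus $g_j^2\le5je^jN/m$, and so $|g_j|\le3e^{L+j}$. For complex $s$ it follows that

$$|P(s)|\le1+3e^L(|1-s|+e|s|)^m\le4e^{L+4m|s|}.$$

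Let $s_0=L/m\le1$ and $q=\lceil15L\rceil\le16L$. Apply Cauchy's estimates on the circle $|s|=2s_0$. They show that the Taylor polynomial of $P$ of degree $q$ differs from $P$ on $[0,s_0]$ by at most $4e^{9L}2^{-q}\le1$. It is therefore bounded by $2$ there, and Markov's inequality gives $|P'(0)|\le4q^2/s_0\le1024\,mL$. By Eq. (8), $\mathcal C_m\ge\sigma_w^2/(2048\,mL)$.

Together with Eq. (7), this proves the lower bounds in all three theorems.

### D.2 Upper Bound in Thm. 4

Choose

$$\ell=\min\{m,\lceil1/\lambda\rceil\},\qquad L=\log(e+N/\ell),\qquad k=\min\Big\{\ell,\Big\lceil\sqrt{\ell\max\{1,L/64\}}\Big\rceil\Big\},$$

and $P=Q_k$. Then $k^2\ge\ell$ and $k^2\ge\ell\min\{\ell,L\}/64$. Lemma 9 gives $\|P\|_*^2\le e^{\max\{64,L\}}\lesssim1+N/\ell$. Since $J\ge n/(2\ell)$, we have $\tau\lesssim1+\ell/N$.

Lemma 9 also gives $\frac14\min\{1,k^2s\}\le G(s)\le2$. Hence

$$G^2+\tau\min\{1,\ell s\}\le(2+4\tau)G,\qquad\phi\le4(\lambda+k^{-2})G.$$

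So Eq. (1) holds with $t=1/(2+4\tau)$ and $\Gamma=4(2+4\tau)(\lambda+k^{-2})$. Because $\ell(\lambda+k^{-2})\le3$, Prop. 3 bounds the cost by a universal multiple of

$$\sigma_w^2\big(\lambda+k^{-2}+1/N\big).$$

Here $\sigma_w^2/N\le\lambda\sigma_w^2+\sigma_\epsilon^2/n$. If $\ell=m$, then $k^{-2}\le64/(m\min\{m,L\})$. If $\ell<m$, then $k^{-2}\le1/\ell\le\lambda$. ∎

### D.3 Upper Bound in Thm. 5

Write $s=\sin^2\vartheta$ and $u=m^2s$. We first show that

$$4m^2\phi(s)\le\sin^22m\vartheta+4m^2\lambda\min\{1,u\}.\tag9$$

For $u\ge1/4$ this follows from $\phi\le\lambda/4$. For $0<u\le1/4$ we have $2\sqrt u\le2m\vartheta\le\pi/2$, so $4u\le\sin^22m\vartheta+\frac{16}3u^2$. Multiplying by $\phi(s)/s\le1$ and using $u\phi(s)/s\le m^2\lambda/4$ gives Eq. (9).

Take $\ell=m$ and $P=(1-\eta)R+\eta Q_m$. By Lemma 9, $\tau\le36\,me^{16m}/N=\eta/4-4m^2\lambda$. Convexity of the square and Lemma 9 give

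$$2G-G^2=1-P^2\ge(1-\eta)\sin^22m\vartheta+\tfrac\eta4\min\{1,u\}.$$

Subtract $\tau\min\{1,ms\}\le\tau\min\{1,u\}$ and use Eq. (9). We find that Eq. (1) holds with $t=1$ and $1/\Gamma=4m^2(1-\eta)$. Prop. 3 concludes the proof. ∎

### D.4 Upper Bounds in Thm. 6

Let $b(s)=\sigma_w^2s+(\sigma_w^2(1-s)+\sigma_\epsilon^2)/n$. Expanding $(X_n^\top X_n)^2$ and using $\|x\|\le1$ gives

$$\mathbb E[X_n^\top\Omega X_n|p]\preceq n^2\,\Sigma\,b(\Sigma).\tag{10}$$

Pooled LS corresponds to $D=X_n^\top/n$ in Lemma 8. Thus $H=\mathbb E\Sigma$ and $V\preceq\mathbb E[\Sigma\,b(\Sigma)]$. For $m=1$ and $t=g_1/\sigma_w^2$, the conclusion of Prop. 7 reads

$$2ts-t^2s\,b(s)\ge\phi(s)/\mathcal C_1\qquad\text{on }[0,1].$$

In particular $t>0$, and Lemma 8 applies with $\Gamma=\mathcal C_1$.

For $m=n$ we use generalized LS, as in [3]. Here $D=X_n^\top\Omega^{-1}$, so that $V=H$. Put $B=(nb(\Sigma))^{-1}$. Expanding $(D-BX_n^\top)\Omega(D-BX_n^\top)^\top\succeq0$ and using Eq. (10) gives $H\succeq\mathbb E[\Sigma\,b(\Sigma)^{-1}]$. Since $\phi(s)b(s)/s\le\sigma_w^2(\lambda/4+1/N)$, Lemma 8 applies with $t=1$ and $\Gamma=\sigma_w^2(\lambda/4+1/N)$. ∎
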